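\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\begin{document}
\title{Exactly Optimal Tracking of Abrupt Changes from an Unknown Initial State: A Wald--Wolfowitz Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A random sequence switches among $D$ known densities, starting from an unknown one, and a detector must name the density in force at every instant. We measure the detector, in the worst-case manner of Lorden, by its steady error rate in each state and by the further errors caused by each change, which we call its delay. We prove the following. (i) For $D=2$, a CUSUM statistic held between two barriers minimizes both delays simultaneously and exactly. The attainable error rates and delays are precisely the attainable error probabilities and mean sample sizes of sequential tests, and the Wald--Wolfowitz theorem follows as a corollary. (ii) Knowing the initial state does not improve this optimum, and no initial transient is needed. (iii) When the frequency of false alarms is also constrained, the same statistic with hysteresis is exactly optimal. (iv) For every $D$, the least error rates are determined to within a factor $1+o(1)$ as the delays grow, and one recursion with $O(D)$ operations per sample attains all of them. For $D\ge3$ the correspondence with testing fails: the least delay can be smaller than the mean sample size of every sequential test by an unbounded amount.
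\end{abstract}

\section{Introduction}

Let $X_1,X_2,\dots$ be observed one at a time, each drawn from one of $D$ known probability density functions (PDFs) $f_0,\dots,f_{D-1}$. We call the index of the PDF in force the \emph{state}. The state changes abruptly at unknown times, and the observer is not told its initial value. Falt and Blostein \cite{FB} studied this problem for a single change. Their motivating case is spectrum sensing, where a receiver is switched on without knowing whether a channel is occupied. For PDFs of equal energy they built a recursion that follows the hypothesis of least Bayes risk, and their simulations show a delay close to that of Page's CUSUM \cite{Page} after an initial transient. They give no optimality theorem. We ask what the best procedure is, and how much is lost by not knowing the initial state.

When the initial state is known there is an exact answer. Moustakides \cite{Mou86} proved that CUSUM minimizes the worst-case delay of Lorden \cite{Lorden} for a given mean time to false alarm. Ritov \cite{Ritov} recast this as a game in which the change time may depend on the data; see also \cite{Mou08}. For an unknown pre-change distribution the optimality theory is asymptotic \cite{PS,Mei}, as is the minimax theory of identifying one of several final states \cite{Nik,Lai}. Recently Saha and Ramdas \cite{SR} treated pre-change and post-change laws drawn from one general class. They obtain first-order optimality when the pre-change sample is much longer than the delay.

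There is a reason why the exact theory does not carry over. Suppose an alarm time $T$ has mean at least $\gamma$ under both $f_0$ and $f_1$. If the state changes from $0$ to $1$ after $\nu$ samples, those samples may happen to look like $f_1$. Lorden's delay is therefore at least $\E_1(T-\nu)^+\ge\gamma-\nu$, whatever the rule. The same degeneracy is noted in \cite{SR}. It comes from asking \emph{whether} a change has occurred. The receiver needs to know \emph{which state holds now}, and this question has a good answer whatever the past looks like.

We therefore study procedures that display a state at every instant and never stop. Such procedures are well understood when the state is a Markov chain with known transition law \cite{KZ,MUZ}. Without a prior, the closest work is that of Gandy and Lau \cite{GL}, who proposed a CUSUM chart that is never restarted and has an upper boundary. In \cite{LG} they give it an optimality property for repeated changes, which concerns the waiting time for a signal in the manner of \cite{Mou86}. The two-barrier statistic used below is theirs. Our criterion counts every wrong display, including relapses after a first correct signal, and it is introduced here.

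Our main result is that for two states this problem has an exact solution, which coincides with that of Wald's testing problem. The two-barrier CUSUM is the sequential probability ratio test (SPRT) applied to the data in reverse order. Its error rates are the error probabilities of the SPRT, its delays are the mean sample sizes, and no procedure with the same error rates improves either delay. Every sequential test yields a competing procedure, so the result contains the theorem of Wald and Wolfowitz \cite{WW}, which the proof does not use. For more than two states we find the optimal error rates asymptotically, including their constants.

Several ingredients are borrowed. Building detectors from sequential tests goes back to \cite{Lorden}, and reading the data backward is also the basis of \cite{ShR}. The relation between reflected and absorbed random walks is a classical duality \cite{Sieg76}. Weighting change times by the push of the lower barrier is the device of \cite{Mou86}, and our least favorable switching law is a two-barrier form of the one in \cite{Ritov}.

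Section~\ref{sec-form} gives the formulation. Section~\ref{sec-opt} contains the three theorems, and Section~\ref{sec-num} evaluates them in two examples. The longer proofs are in the Appendix.

\section{Change Detection under Unknown Initial State: Minimax Formulation}\label{sec-form}

The PDFs are distinct and mutually absolutely continuous. Nothing else is assumed until Section~\ref{sec-many}. Under $P_k$, with expectation $\E_k$, the observations are independent with PDF $f_k$. Let $\F_n=\sigma(X_1,\dots,X_n)$.

A \emph{tracker} $d$ is a sequence of displays $d_n\in\{0,\dots,D-1\}$, $n\ge0$, where $d_n$ is a function of $X_1,\dots,X_n$ and an independent randomizer. The display $d_n$ is in force while $X_{n+1}$ is drawn. The \emph{error rate} in state $k$ is
\[
e_k(d)=\limsup_{H\to\infty}\frac1H\sum_{n<H}P_k(d_n\ne k).
\]
The \emph{delay} in state $k$ at error level $\varepsilon$ is
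\begin{equation}\label{J}
J_k(d;\varepsilon)=\sup_{\nu\ge0}\ \sup_{\sigma\ge\nu}\ \operatorname*{ess\,sup}\ \E_k\Big[\sum_{n=\nu}^{\sigma-1}\big(\ind{d_n\ne k}-\varepsilon\big)\,\Big|\,\F_\nu\Big],
\end{equation}
where $\sigma$ ranges over bounded $(\F_n)$-stopping times. Thus $J_k(d;\varepsilon)\le\delta$ says that a stay in state $k$ causes on average at most $\delta$ errors plus $\varepsilon$ errors per sample. This holds whatever was observed before the stay and whenever it ends. As in Lorden's criterion, a change may be timed by the data, and the end of one stay is the next change. Since the PDFs are equivalent, (\ref{J}) does not depend on which of them produced $X_1,\dots,X_\nu$. Note that $J_k(d;\varepsilon)<\infty$ implies $e_k(d)\le\varepsilon$.

The criterion covers any number of changes. Let $X_{n+1}$ have conditional PDF $f_{\theta_n}$, where the state $\theta_n$ is any function of $X_1,\dots,X_n$ and of further independent randomness. Among the times $0\le n<H$, let $T_k$ count those spent in state $k$, and let $Q_k$ count those at which a stay in state $k$ begins. If $J_k(d;\varepsilon_k)\le\delta_k$ for all $k$, then summing (\ref{J}) over the stays gives
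\begin{equation}\label{global}
\E\sum_{n<H}\ind{d_n\ne\theta_n}\le\sum_k\big(\varepsilon_k\E T_k+\delta_k\E Q_k\big).
\end{equation}

A bound on the delay has the following one-step form. Write $p_n=P_k(d_n\ne k\mid\F_n)$.

\begin{lemma}\label{lem-cert}
$J_k(d;\varepsilon)\le\delta$ if and only if, for every $H$, there are $\F_n$-measurable variables $V_n\in[0,\delta]$, $0\le n\le H$, with
\begin{equation}\label{cert}
V_n\ge p_n-\varepsilon+\E_k[V_{n+1}\mid\F_n],\qquad n<H.
\end{equation}
\end{lemma}

\begin{proof}
The indicator in (\ref{J}) may be replaced by $p_n$. Given (\ref{cert}), optional stopping bounds the conditional expectation in (\ref{J}) by $V_\nu-\E_k[V_\sigma\mid\F_\nu]\le\delta$. Conversely, put $V_H=0$ and $V_n=(p_n-\varepsilon+\E_k[V_{n+1}\mid\F_n])^+$. Then $V_\nu$ equals that conditional expectation for $\sigma=\min\{n\ge\nu:V_n=0\}$, so $V_\nu\le\delta$.
\end{proof}

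A \emph{sequential test} $(N,\psi)$ consists of a sample size $N\ge0$ and a decision $\psi$, possibly randomized, with $\E_kN<\infty$ for all $k$. Its error probabilities are $\alpha_k=P_k(\psi\ne k)$. Its \emph{backward tracker} feeds $X_n,X_{n-1},\dots,X_1$ to the test at time $n$ and displays the decision. If the data run out first, it displays an arbitrary $\F_n$-measurable default.

\begin{lemma}\label{lem-back}
A backward tracker satisfies $P_k(d_n\ne k)\to\alpha_k$ and $J_k(d;\alpha_k)\le\E_kN$ for all $k$.
\end{lemma}

\begin{proof}
Let $\alpha_k(t)=P_k(N\le t,\psi\ne k)$, which increases to $\alpha_k$. The first $t$ samples read by the test at time $n+t$ are independent of $\F_n$. Hence
\begin{equation}\label{sandwich}
0\le P_k(d_{n+t}\ne k\mid\F_n)-\alpha_k(t)\le P_k(N>t).
\end{equation}
This gives the first claim, and it shows that
\begin{equation}\label{V}
V_n^k=\sum_{t\ge0}\big[P_k(d_{n+t}\ne k\mid\F_n)-\alpha_k(t)\big]
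\end{equation}
lies in $[0,\E_kN]$. The difference $V^k_n-\E_k[V^k_{n+1}\mid\F_n]$ telescopes to $p_n-\alpha_k$. So (\ref{cert}) holds with equality.
\end{proof}

\section{Optimal Trackers and Their Tradeoffs}\label{sec-opt}

\subsection{Exact Solution for Two States}

Let $D=2$, $Z_n=\log(f_1(X_n)/f_0(X_n))$ and $S_t=Z_1+\dots+Z_t$. For $A,B\ge0$, define the two-barrier CUSUM by $W_0=0$ and
\begin{equation}\label{W}
Y_n=W_{n-1}+Z_n,\qquad W_n=\min\{B,\max\{-A,Y_n\}\},\qquad d_n^{A,B}=\ind{W_n\ge0}.
\end{equation}
The \emph{standard SPRT} at $(A,B)$ stops at the first $t\ge0$ with $S_t\ge A$ or $S_t<-B$, and decides $1$ or $0$ respectively. A \emph{Wald test} at $(A,B)$ is the same test with each of the two inequalities taken either strict or weak, but not both weak if $A=B=0$. Its sample size has geometric tails.

\begin{theorem}\label{thm1}
Let $D=2$.

\noindent (i) Let $A,B>0$, and let the standard SPRT at $(A,B)$ have sample size $N$ and error probabilities $\alpha_0,\alpha_1$. Then for $k=0,1$,
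\[
e_k(d^{A,B})=\alpha_k,\qquad J_k(d^{A,B};\alpha_k)=\E_kN,
\]
and every tracker with $e_{1-k}(d)\le\alpha_{1-k}$ has $J_k(d;\alpha_k)\ge\E_kN$.

\noindent (ii) Let $\varepsilon_0,\varepsilon_1>0$ and $0\le\delta_0,\delta_1<\infty$. A tracker with $J_k(d;\varepsilon_k)\le\delta_k$ for $k=0,1$ exists if and only if a sequential test with error probabilities at most $\varepsilon_k$ and mean sample sizes at most $\delta_k$ exists. For given $\varepsilon_0,\varepsilon_1$, one tracker attains the least $\delta_0$ and the least $\delta_1$ together. If $\varepsilon_0+\varepsilon_1<1$, it agrees with some $d^{A,B}$ whenever $W_n\ne0$.

\noindent (iii) In the setting of (i), the bound (\ref{global}) cannot be improved. There is a switching law, whose mean number of changes grows linearly in $H$, under which every tracker satisfies
\[
\E\sum_{n<H}\ind{d_n\ne\theta_n}\ge\sum_k\big(\alpha_k\E T_k+(\E_kN)\,\E Q_k\big)-O(1).
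\]
\end{theorem}

The proof rests on one linear inequality that holds for all trackers. Under $P_0$, a fixed number of sufficiently negative increments takes the Markov chain $W_n$ to $-A$ from any point. So its law converges in total variation to a limit that does not depend on $W_0$. Let $W$ have this limit law, let $Z$ be an independent increment under $P_0$, and put
\[
r=\E_0\min\{1,e^W\},\qquad \mu=\E_0e^W,\qquad K=\E_0\big(e^{-A}-e^{W+Z}\big)^+ .
\]
Here $K>0$, because $W=-A$ and $Z<0$ each have positive probability.

\begin{lemma}\label{lem-lower}
Let $A,B\ge0$. Every tracker with $J_1(d;\varepsilon)\le\delta$ satisfies
\begin{align}
\limsup_{H\to\infty}\frac1H\sum_{n<H}\E_0\big[e^{W_n}\ind{d_n=0}\big]&\le\mu\varepsilon+K\delta,\label{low1}\\
\liminf_{H\to\infty}\frac1H\sum_{n<H}P_0(d_n=1)+\mu\varepsilon+K\delta&\ge r.\label{low2}
\end{align}
\end{lemma}

\begin{proof}
Take $V_n$ from Lemma~\ref{lem-cert} with $k=1$. We have $\E_1[V_{n+1}\mid\F_n]=\E_0[e^{Z_{n+1}}V_{n+1}\mid\F_n]$. Also $p_n$ is an average over the randomizer alone, so $p_n=P_0(d_n=0\mid\F_n)$. Multiplying (\ref{cert}) by $e^{W_n}$ and applying $\E_0$ gives
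\[
\E_0\big[e^{W_n}(\ind{d_n=0}-\varepsilon)\big]\le\E_0\big[e^{W_n}V_n\big]-\E_0\big[e^{Y_{n+1}}V_{n+1}\big].
\]
Since $0\le V_n\le\delta$, and $W_n>Y_n$ only when $Y_n<-A$,
\begin{equation}\label{push}
\big(e^{W_n}-e^{Y_n}\big)V_n\le\delta\big(e^{-A}-e^{Y_n}\big)^+ .
\end{equation}
Summing over $n<H$, we obtain
\[
\sum_{n<H}\E_0\big[e^{W_n}(\ind{d_n=0}-\varepsilon)\big]\le\delta\sum_{n=1}^H\E_0\big(e^{-A}-e^{Y_n}\big)^++\E_0\big[V_0-e^{W_H}V_H\big].
\]
The last term is bounded, so division by $H$ gives (\ref{low1}). Then (\ref{low2}) follows by averaging
\begin{equation}\label{map}
\ind{d_n=1}+e^{W_n}\ind{d_n=0}\ge\min\{1,e^{W_n}\}.\qedhere
\end{equation}
\end{proof}

The next lemma shows that Wald tests lose nothing at any step of this argument.

\begin{lemma}\label{lem-dual}
Let $d$ be the backward tracker of a Wald test at $(A,B)$, with default $\ind{Z_1+\dots+Z_n\ge0}$. Then $d_n=d_n^{A,B}$ whenever $W_n\ne0$, and $d=d^{A,B}$ for the standard SPRT. For $n\ge1$ the variables (\ref{V}) satisfy
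\begin{equation}\label{ends}
(V_n^0,V_n^1)=(0,\E_1N)\ \text{ on }\{Y_n<-A\},\qquad (V_n^0,V_n^1)=(\E_0N,0)\ \text{ on }\{Y_n>B\}.
\end{equation}
Consequently,
\begin{equation}\label{equal}
\alpha_0+\mu\alpha_1+K\,\E_1N=r.
\end{equation}
\end{lemma}

\noindent Proof: See Appendix~A.

We also need Wald tests with prescribed error probabilities. Results of this kind are classical \cite{Wijsman}, and we prove the form that we use.

\begin{lemma}\label{lem-exist}
If $\varepsilon_0,\varepsilon_1>0$ and $\varepsilon_0+\varepsilon_1<1$, then for some $A,B\ge0$ a random mixture of the Wald tests at $(A,B)$ has error probabilities exactly $\varepsilon_0,\varepsilon_1$.
\end{lemma}

\noindent Proof: See Appendix~B.

\begin{proof}[Proof of Theorem~\ref{thm1}]
Let $(N,\psi)$ be any mixture of Wald tests at a common point $(A,B)$. By linearity it satisfies (\ref{equal}). Suppose that $e_0(d)\le\alpha_0$ and $J_1(d;\alpha_1)\le\delta$. Then (\ref{low2}) and (\ref{equal}) give
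\[
\alpha_0+\mu\alpha_1+K\delta\ \ge\ r\ =\ \alpha_0+\mu\alpha_1+K\,\E_1N,
\]
so $\delta\ge\E_1N$. Exchanging the two states maps Wald tests at $(A,B)$ to Wald tests at $(B,A)$, which gives the same conclusion for $J_0$. By Lemma~\ref{lem-back}, the backward tracker of $(N,\psi)$ attains both bounds.

\underline{Part (i):} Apply this to the standard SPRT, whose backward tracker is $d^{A,B}$.

\underline{Part (ii):} A test yields a tracker by Lemma~\ref{lem-back}. For the remaining claims, if $\varepsilon_0+\varepsilon_1<1$, apply the first paragraph to the test of Lemma~\ref{lem-exist}. If $\varepsilon_0+\varepsilon_1\ge1$, a coin toss is a suitable test with $N=0$.

\underline{Part (iii):} Let $\theta_0$ be uniform. After $X_n$ is drawn, let the state move from $0$ to $1$ with probability $\big(1-\frac{1+e^{Y_n}}{1+e^{-A}}\big)^+$, and from $1$ to $0$ with probability $\big(1-\frac{1+e^{-Y_n}}{1+e^{-B}}\big)^+$. By Bayes' rule and induction, the odds of $\theta_n=1$ given $\F_n$ equal $e^{W_n}$. Hence $d^{A,B}$ has the least error probability of all trackers at every $n$. Equality in (\ref{cert}) for the variables (\ref{V}) gives
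\[
\E\sum_{n<H}\big(\ind{d^{A,B}_n\ne\theta_n}-\alpha_{\theta_n}\big)=\E\sum_{n=1}^{H-1}\big(V_n^{\theta_n}-V_n^{\theta_{n-1}}\big)+O(1).
\]
By (\ref{ends}), each change into state $k$ adds exactly $\E_kN$ to the sum on the right. Finally, whatever the past, a change occurs within a fixed number of steps with probability bounded away from zero.
\end{proof}

\begin{remark}
The lower bound on $J_1$ uses only the error rate under $f_0$ and the response to one change from $f_0$ to $f_1$. It is unaffected if (\ref{J}) is restricted to $\nu\ge\nu_0$, since this removes finitely many terms from the averages in Lemma~\ref{lem-lower}. So an observer who is told the initial state, and is promised an arbitrarily long period without change, can do no better than (\ref{W}).
\end{remark}

\begin{remark}
Apply part (i) to the backward tracker of any test whose error probabilities are at most those of the SPRT. By Lemma~\ref{lem-back}, both of its mean sample sizes are at least those of the SPRT. This is the Wald--Wolfowitz theorem.
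\end{remark}

\subsection{Delay and the Frequency of False Alarms}

The display (\ref{W}) may flicker while $W_n$ is near zero. If each alarm has a cost of its own, one should also constrain the false alarm frequency
\[
\lambda(d)=\limsup_{H\to\infty}\frac1H\sum_{n=1}^HP_0(d_{n-1}=0,\ d_n=1).
\]
For $-A\le a<b\le B$, the \emph{hysteresis tracker} starts from $d_0=0$. For $n\ge1$ it displays $0$ if $W_n\le a$, displays $1$ if $W_n\ge b$, and otherwise keeps its previous display. In the next theorem, $\kappa$ is the price of one false alarm in units of wrong displays.

\begin{theorem}\label{thm2}
Let $D=2$, $\kappa>0$, $e^A\ge1+4\kappa$ and $e^B\ge1+\kappa$. There are thresholds $a<b$ whose hysteresis tracker $d^*$ has the following property, where $\beta=e_1(d^*)$. Every tracker with
\[
e_0(d)+\kappa\lambda(d)\le e_0(d^*)+\kappa\lambda(d^*)
\]
has $J_1(d;\beta)\ge J_1(d^*;\beta)$, and the right side is finite. In particular, $d^*$ has the least delay among all trackers with $e_0(d)\le e_0(d^*)$ and $\lambda(d)\le\lambda(d^*)$.
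\end{theorem}

\begin{proof}
See Appendix~C, where $a$ and $b$ are obtained from a monotone iteration.
\end{proof}

\subsection{Any Number of States}\label{sec-many}

Let $Z_n^{kj}=\log(f_k(X_n)/f_j(X_n))$, with partial sums $S_t^{kj}$. In this subsection we assume that, for all $k\ne j$, $Z^{kj}_1$ is nonarithmetic and has finite variance under $P_k$. Put
\[
I_{kj}=\E_kZ_1^{kj},\qquad N_{kj}(A)=\inf\{t\ge0:S_t^{kj}\ge A\}.
\]
We use a standard result of renewal theory \cite[Ch.~VIII]{Sieg85}. Under $P_k$, the overshoot of $S^{kj}$ over $A$ converges in distribution as $A\to\infty$ to a variable $\chi_{kj}$, and its mean converges to $\varkappa_{kj}=\E\chi_{kj}<\infty$. With $\zeta_{kj}=\E e^{-\chi_{kj}}$, Wald's identities then give
\begin{equation}\label{renewal}
\E_kN_{kj}(A)=\frac{A+\varkappa_{kj}}{I_{kj}}+o(1),\qquad P_j\big(N_{kj}(A)<\infty\big)=(\zeta_{kj}+o(1))e^{-A}.
\end{equation}
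For target delays $\delta_0,\dots,\delta_{D-1}$, define
\begin{equation}\label{star}
\varepsilon_j^*=\sum_{k\ne j}C_{kj}\,e^{-I_{kj}\delta_k},\qquad C_{kj}=\zeta_{kj}e^{\varkappa_{kj}}.
\end{equation}
Limits are taken as $\delta=\min_k\delta_k\to\infty$ with $\max_k\delta_k=O(\delta)$.

The tracker that attains (\ref{star}) separates two tasks. Slow CUSUM statistics decide when to leave a reference state, and a fast estimate names its replacement. For $\eta\in(0,1)$ set
\[
A_{kj}=I_{kj}(\delta_k-\eta)-\varkappa_{kj},\qquad M=\lceil\delta^{1/4}\rceil .
\]
Cut time into blocks of $M$ samples. Let $c_n$ be a maximum likelihood state for the last block completed by time $n$, with $c_n=0$ during the first block. The tracker stores a reference state $j$ and numbers $G^l$, $l\ne j$. Initially $j=0$, $G^l=A_{l0}/2$ and $d_0=0$. On receiving $X_n$ it does the following.
\begin{enumerate}
\item \textbf{Update:} Replace each $G^l$ by $(G^l+Z_n^{lj})^+$.
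\item \textbf{Reset:} If some $G^l\ge A_{lj}+M$, set $j=c_n$ and then set $G^l=A_{lj}/2$ for all $l\ne j$.
\item \textbf{Display:} If some $G^l\ge A_{lj}$, display $c_n$. Otherwise display $j$.
\end{enumerate}
This takes $O(D)$ registers and $O(D)$ operations per sample. The restart at half the threshold is the head start of Lucas and Crosier \cite{LC}. Here it ensures that a mistaken reset just after a change does not lengthen the delay.

\begin{theorem}\label{thm3}
For every $D\ge2$ the following hold.

\noindent (i) If trackers satisfy $J_k(d;\varepsilon_k)\le\delta_k$ and $\varepsilon_k\delta_k\to0$ for all $k$, then $\varepsilon_j\ge(1-o(1))\varepsilon_j^*$ for all $j$.

\noindent (ii) If $\eta\to0$ slowly enough, the tracker above satisfies $J_k(d;\varepsilon_k)\le\delta_k$ with $\varepsilon_k=(1+o(1))\varepsilon_k^*$, simultaneously for all $k$.

\noindent (iii) Suppose that $D\ge3$ and $I_{kj}=I$ for all $k\ne j$. Let $C=\max_j\sum_{k\ne j}C_{kj}$. Then, as $\varepsilon\to0$,
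\[
\inf_d\max_kJ_k(d;\varepsilon)=I^{-1}\log(C/\varepsilon)+o(1).
\]
In contrast, for some $c>0$ and all small $\varepsilon$, every sequential test with error probabilities at most $\varepsilon$ has $\E_kN\ge I^{-1}\log(1/\varepsilon)+c\sqrt{\log(1/\varepsilon)}$ for every $k$.
\end{theorem}

\begin{proof}
See Appendix~D.
\end{proof}

\begin{remark}
The square-root term is a known feature of multihypothesis tests \cite{DTV}. A test must gather full evidence against every rival, so it waits for the slowest of several random walks. Part (iii) shows that a tracker avoids this term, even after the worst history. It needs full evidence only against its reference state.
\end{remark}

\section{Examples and Numerical Results}\label{sec-num}

\subsection{Binary Observations}

Suppose that each observation is a bit that equals the state with probability $p\in(1/2,1)$, and let $\ell=p/(1-p)$. Take $A=B=(h-\frac12)\log\ell$ for an integer $h\ge1$. Once it has touched a barrier, (\ref{W}) is a saturating up--down counter with $2h$ positions. The gambler's ruin formulas and Theorem~\ref{thm1} give its error rate and delay in either state:
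\[
\varepsilon=\frac1{1+\ell^h},\qquad \delta=\frac{h(1-2\varepsilon)}{2p-1}.
\]
No procedure with these error rates has a smaller delay, however much memory it uses. For $p=3/4$ the values are as follows.
\begin{center}
\begin{tabular}{l|ccccc}
Counter positions $2h$ & 2 & 4 & 6 & 8 & 16\\ \hline
Error rate & $1/4$ & $1/10$ & $1/28$ & $1/82$ & $1/6562$\\
Least possible delay & 1 & 3.2 & 5.571 & 7.805 & 15.995
\end{tabular}
\end{center}
For comparison, a majority vote over the last $2s-1$ bits has error rate $\varepsilon=(3/4)^{s+o(s)}$. After a run of zeros it displays $0$ until at least $s$ ones have arrived, so its delay is at least $4s(1-\varepsilon)/3$. As $\varepsilon\to0$ this bound is about $4.63\log(1/\varepsilon)$, while the optimum is about $1.82\log(1/\varepsilon)$.

\subsection{Equal-Energy Signals in Gaussian Noise}

Let $f_k$ be Gaussian with identity covariance, and let the $D$ mean vectors be orthogonal with squared length $I$. Then $I_{kj}=I$, and all $C_{kj}$ equal a constant $C_0$ that does not depend on $D$. By Theorem~\ref{thm3}, the least worst-case delay at error level $\varepsilon$ is
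\[
I^{-1}\log\big((D-1)C_0/\varepsilon\big)+o(1).
\]
Passing from two states to $D$ states therefore costs a tracker $I^{-1}\log(D-1)+o(1)$ samples. For a sequential test the corresponding cost tends to infinity.

\section{Conclusions and Future Work}

When a detector is asked for the current state, an unknown initial state costs nothing in the two-state problem. The optimal procedure is a scalar recursion, and its performance is that of Wald's test at every error level. No equal-energy condition is needed. For three or more states our result is asymptotic, with sharp constants, and an exact solution remains open. Theorem~\ref{thm3}(iii) shows that such a solution cannot be described by the mean sample sizes of sequential tests. We have also not treated criteria that average over the pre-change data.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem-dual}:}

\begin{proof}
Fix a time $p$ and write $\tilde S_t=Z_p+\dots+Z_{p-t+1}$ for $0\le t\le p$. Let $q\le p$ be the number of samples read by the backward test at time $p$. Then $\tilde S_t\in[-B,A]$ for $t<q$.

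Suppose $d_p=1$. Then $W_{p-q}+\tilde S_q\ge0$. Indeed, either the test stopped with $\tilde S_q\ge A$, or the default was used with $q=p$ and $W_0=0$. Now let $t<q$ and assume $W_{p-t-1}+\tilde S_{t+1}\ge0$. The left side equals $Y_{p-t}+\tilde S_t$. Hence
\[
Y_{p-t}\ge-\tilde S_t\ge-A,\qquad W_{p-t}+\tilde S_t\ge\min\{Y_{p-t},B\}+\tilde S_t\ge0.
\]
Downward induction on $t$, and the symmetric argument for $d_p=0$, give
\begin{align*}
d_p=1&\ \Longrightarrow\ W_p\ge0\ \text{ and }\ Y_{p-t}\ge-A\ \text{ for all }t<q,\\
d_p=0&\ \Longrightarrow\ W_p\le0\ \text{ and }\ Y_{p-t}\le B\ \text{ for all }t<q.
\end{align*}
For the standard SPRT the second induction starts from $W_{p-q}+\tilde S_q<0$. It preserves strict inequality, because $\tilde S_t<A$ for $t<q$. So in that case $d_p=0$ implies $W_p<0$. This proves the claims about $d$.

Let $n\ge1$ and $p=n+t$. If the test at time $p$ is undecided after $t$ samples, then $t<q$. In that event $Y_n<-A$ forces $d_p=0$, and $Y_n>B$ forces $d_p=1$. So on $\{Y_n<-A\}$, for every $t$, the upper bound in (\ref{sandwich}) is attained for $k=1$ and the lower bound for $k=0$. On $\{Y_n>B\}$ the reverse holds. Summing over $t$ gives (\ref{ends}).

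Finally, repeat the proof of Lemma~\ref{lem-lower} with $V_n=V_n^1$, $\varepsilon=\alpha_1$ and $\delta=\E_1N$. Equality holds in (\ref{cert}) by the proof of Lemma~\ref{lem-back}. It holds in (\ref{push}) by (\ref{ends}), and in (\ref{map}) because $d_n$ follows the sign of $W_n$. Since $P_0(d_n=1)\to\alpha_0$, we obtain (\ref{equal}).
\end{proof}

\subsection{Proof of Lemma~\ref{lem-exist}:}

\begin{proof}
Choose $L$ with $e^{-L}\le\min\{\varepsilon_0,\varepsilon_1\}$. For $(A,B)\in[0,L]^2$, let $\Gamma(A,B)$ be the convex hull of the error pairs $\alpha=(\alpha_0,\alpha_1)$ of the Wald tests at $(A,B)$. There are at most four such tests.

The graph of $\Gamma$ is closed. To see this, take Wald tests at points $(A_i,B_i)\to(A,B)$. Pass to a subsequence on which the choice of strict or weak inequalities is fixed, and each of $A_i$, $B_i$ is constant or strictly monotone. The indicators of the two stopping regions then converge pointwise to those of a Wald test at $(A,B)$. That test stops almost surely, so the error pairs converge to its error pair. Taking convex combinations gives the claim.

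Define the affine functions
\[
u_0(\alpha)=\alpha_0(1-\varepsilon_1)-\varepsilon_0(1-\alpha_1),\qquad u_1(\alpha)=\alpha_1(1-\varepsilon_0)-\varepsilon_1(1-\alpha_0).
\]
Their linear part has determinant $c=1-\varepsilon_0-\varepsilon_1>0$, so their only common zero is $(\varepsilon_0,\varepsilon_1)$. Let $\pi$ be the projection of the line onto $[0,L]$. By Kakutani's theorem, the correspondence
\[
(A,B,\alpha)\mapsto\big\{\big(\pi(A+u_0(\alpha)),\ \pi(B+u_1(\alpha))\big)\big\}\times\Gamma(A,B)
\]
on $[0,L]^2\times[0,1]^2$ has a fixed point $(A,B,\alpha)$.

If $0<A<L$, then $u_0(\alpha)=0$. If $A=L$, then $u_0(\alpha)\ge0$, while Wald's inequality $\alpha_0\le e^{-A}(1-\alpha_1)$ gives $u_0(\alpha)\le0$. If $A=0$, then $u_0(\alpha)\le0$. So $u_0(\alpha)\le0$, with equality unless $A=0$. Likewise $u_1(\alpha)\le0$, with equality unless $B=0$.

If $A=0$, deciding $1$ without sampling is a Wald test at $(A,B)$, and it has $(u_0,u_1)=(c,0)$. If $B=0$, deciding $0$ without sampling is a Wald test with $(u_0,u_1)=(0,c)$. Mix the test having error pair $\alpha$ with these two, in the proportions $c:-u_0(\alpha):-u_1(\alpha)$. The resulting mixture has $u_0=u_1=0$.
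\end{proof}

\subsection{Proof of Theorem~\ref{thm2}:}

\begin{proof}
\underline{The thresholds:} Let $\Pi$ be the transition operator of $W_n$ under $P_0$. Starting from $\Delta_0=0$, define on $[-A,B]$
\[
\Delta_{i+1}(w)=\min\big\{\kappa,\ (e^w-1+\Pi\Delta_i(w))^+\big\}.
\]
These functions are nondecreasing in both $w$ and $i$. Let $\Delta$ be their limit and put $g(w)=e^w-1+\Pi\Delta(w)$, so that $\Delta=\min\{\kappa,g^+\}$.

Drive two copies $W_t\le W_t'$ of the chain from $w<w'$ with the same increments. Their distance never increases, and they merge in a time whose mean is bounded uniformly in $w,w'$. Iterating the definition gives
\[
\Delta(w')-\Delta(w)\le\sum_{t\ge0}\E_0\big(e^{W_t'}-e^{W_t}\big)=O(w'-w).
\]
Thus $g$ is continuous, and it is strictly increasing.

Next we show by induction that $\Delta_i(w)\le2\kappa e^w$. This is trivial if $e^w\ge1/2$. The inductive hypothesis gives $\Pi\Delta_i(w)\le2\kappa(e^w+e^{-A})$ for all $w$. For $e^w<1/2$ we have $e^w-1+2\kappa e^{-A}<0$, which completes the step. It follows that $g(-A)\le(1+4\kappa)e^{-A}-1\le0$. Also $g(B)\ge e^B-1\ge\kappa$. We may therefore define $a<b$ by $g(a)=0$ and $g(b)=\kappa$.

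\underline{A bound for all trackers:} For $x,y\in\{0,1\}$,
\[
\kappa(y-x)^+-y\,g(w)\ge-(g(w)-\kappa)^+-x\,\Delta(w).
\]
Indeed, the minimum of the left side over $y$ is $-(g-\kappa)^+$ if $x=0$, and $-g^+$ if $x=1$. The minimum is attained when $y$ is the hysteresis display that follows $x$. Substituting $1-e^w=\Pi\Delta(w)-g(w)$, we get for every tracker
\begin{multline*}
d_n+\kappa(d_n-d_{n-1})^++e^{W_n}(1-d_n)\\
\ge e^{W_n}-(g(W_n)-\kappa)^++d_n\Pi\Delta(W_n)-d_{n-1}\Delta(W_n),
\end{multline*}
with equality for $d^*$. The last two terms telescope under $\E_0$. Put $r_\kappa=\E_0[e^W-(g(W)-\kappa)^+]$. Averaging over $n$ and using (\ref{low1}), we obtain
\begin{equation}\label{lowk}
e_0(d)+\kappa\lambda(d)+\mu\beta+KJ_1(d;\beta)\ge r_\kappa .
\end{equation}

\underline{Equality for $d^*$:} The pair $\xi_n=(W_n,d_n^*)$ is a Markov chain whose update is monotone in both coordinates. For $n\ge1$ it is at its least state $(-A,0)$ when $Y_n<-A$, and at its greatest state $(B,1)$ when $Y_n>B$. Under either $P_k$, copies started from these two states merge in finite mean time. Hence the averages defining $e_0(d^*)$, $\lambda(d^*)$ and $\beta$ converge. Moreover,
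\[
v(\xi)=\sum_{t\ge0}\big[P_1(d_t^*=0\mid\xi_0=\xi)-P_1(d_t^*=0\mid\xi_0=(B,1))\big]
\]
lies between $v(B,1)=0$ and $\delta^*=v(-A,0)<\infty$.

By telescoping, $V_n=v(\xi_n)$ satisfies (\ref{cert}) with equality for $k=1$ and $\varepsilon=\beta$. In particular $J_1(d^*;\beta)\le\delta^*$. It also satisfies (\ref{push}) with equality for $\delta=\delta^*$, so the average in (\ref{low1}) converges to $\mu\beta+K\delta^*$. Therefore
\[
e_0(d^*)+\kappa\lambda(d^*)+\mu\beta+K\delta^*=r_\kappa .
\]
Comparison with (\ref{lowk}) gives $J_1(d;\beta)\ge\delta^*$ for every tracker in the statement.
\end{proof}

\subsection{Proof of Theorem~\ref{thm3}:}

\begin{proof}
Let $\rho=\max_{k\ne j}\int\sqrt{f_kf_j}<1$. Markov's inequality gives
\begin{equation}\label{chern}
P_k(S_t^{kj}\le x)\le e^{x/2}\rho^t\qquad\text{for all real }x.
\end{equation}
In particular, $\E_kN_{kj}(A)^2=O(A^2)$ as $A\to\infty$. We also use the bound $P_j(\sup_tS_t^{kj}\ge x)\le e^{-x}$.

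\underline{Part (i):} Fix $j\ne k$ and $\eta>0$. Regard $(f_j,f_k)$ as $(f_0,f_1)$, and regard $\ind{d_n=k}$ as a two-state tracker. Take $A=B=I_{kj}\delta_k-\varkappa_{kj}+\eta$, and consider the standard SPRT at $(A,B)$. Its sample size $N$ differs from $N_{kj}(A)$ only if the walk falls below $-B$, which has $P_k$-probability at most $e^{-B}$. The Cauchy--Schwarz inequality, a change of measure and (\ref{renewal}) give
\[
\E_kN=\delta_k+\eta/I_{kj}+o(1),\qquad \alpha_0\ge P_j(N_{kj}(A)<\infty)-e^{-A-B}=(\zeta_{kj}+o(1))e^{-A}.
\]
So $\E_kN\ge\delta_k$ eventually. Let $\varepsilon_{jk}=\liminf_HH^{-1}\sum_{n<H}P_j(d_n=k)$. Subtracting (\ref{equal}) from (\ref{low2}) yields $\varepsilon_{jk}\ge\alpha_0-\mu\varepsilon_k$.

If the chain is started at $-A$, then $W_n+A$ is at most the ordinary CUSUM statistic, which has the law of $\max_{t\le n}S_t^{kj}$. Thus $P_j(W+A>x)\le e^{-x}$. Since $W+A\le A+B$, integration gives $\mu\le(1+A+B)e^{-A}$. As $\varepsilon_k\delta_k\to0$, we conclude that
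\[
\varepsilon_{jk}\ge(1-o(1))\,e^{-\eta}\,C_{kj}e^{-I_{kj}\delta_k}.
\]
Finally $\sum_{k\ne j}\varepsilon_{jk}\le e_j(d)\le\varepsilon_j$, and $\eta$ is arbitrary.

\underline{Part (ii):} Fix $\eta\in(0,1)$ and the true state $k$. All probabilities in this part are under $P_k$. Put
\[
\bar\alpha=\sum_{l\ne k}P_k\big(N_{lk}(A_{lk})<\infty\big),\qquad\varepsilon=(1+\eta)\bar\alpha .
\]
We show that $J_k(d;\varepsilon)\le\delta_k$ for all large $\delta$. By (\ref{renewal}), $\varepsilon/\varepsilon_k^*=1+O(\eta)+o(1)$, so letting $\eta\to0$ slowly then proves (ii).

The stored variables, including those of the block estimator, form a Markov chain $\xi_n$, and $d_n$ is a function of $\xi_n$. For a starting configuration $\xi$, let
\[
\Phi_H(\xi)=\sup_{\sigma\le H}\E\sum_{n<\sigma}\big(\ind{d_n\ne k}-\varepsilon\big).
\]
Call a configuration with all $G^l=A_{lj}/2$ a \emph{good reset} if $j=k$, and a \emph{bad reset} otherwise. It suffices to prove, by induction on $H$, that
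\begin{equation}\label{induct}
\Phi_H\le\eta/4\ \text{ at good resets},\qquad\Phi_H\le\tfrac23\delta_k\ \text{ at bad resets},\qquad\Phi_H\le\delta_k\ \text{ everywhere}.
\end{equation}
This is trivial for $H=0$. All error terms below are uniform in $H$ and $\xi$. Let $R\ge1$ be the time of the next reset. By the strong Markov property,
\begin{equation}\label{split}
\Phi_H(\xi)\le\sup_{\sigma\le H}\E\Big[\sum_{n<\sigma\wedge R}\big(\ind{d_n\ne k}-\varepsilon\big)+\ind{R\le\sigma}\,\Phi_{H-1}(\xi_R)\Big].
\end{equation}

\emph{Case 1: the reference state is $k$.} Fix $l\ne k$ and a level $L>0$. Let $G_n(x)$ be the CUSUM of $Z^{lk}$ started at $x\ge0$ and never reset. Then $G_n(x)=\max\{G_n(0),x+S_n^{lk}\}$, and $P_k(G_n(0)\ge L)$ tends to $q(L)=P_k(N_{lk}(L)<\infty)\le e^{-L}$. Define
\[
h_L(x)=\sum_{t\ge0}\big[P_k(G_t(x)\ge L)-P_k(G_t(0)\ge L)\big].
\]
By (\ref{chern}),
\begin{equation}\label{hbound}
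0\le h_L(x)\le\sum_{t\ge0}\min\{1,e^{(x-L)/2}\rho^t\}.
\end{equation}
Telescoping gives $h_L(x)=\ind{x\ge L}-q(L)+\E h_L(G_1(x))$. So for every bounded stopping time $\tau$,
\begin{equation}\label{occup}
\E\sum_{n<\tau}\ind{G_n(x)\ge L}\le q(L)\,\E\tau+h_L(x).
\end{equation}

Let $\tau=\sigma\wedge R$. Before time $R$, an error requires $G^l\ge A_{lk}$ for some $l$. Every starting value satisfies $G^l<A_{lk}+M$. By (\ref{hbound}) and (\ref{occup}), the mean number of errors before $\tau$ is at most $\bar\alpha\E\tau+O(M)$. Hence (\ref{split}) gives $\Phi_H(\xi)\le O(M)+\frac23\delta_k\le\delta_k$.

At a good reset, (\ref{hbound}) replaces the term $O(M)$ by $O(e^{-c\delta})$ for some $c>0$. Applying (\ref{occup}) with the levels $A_{lk}+M$ and the stopping time $\tau+1$ gives also
\[
P_k(R\le\sigma)\le e^{-M}\sum_{l\ne k}e^{-A_{lk}}\,\E\tau+O(e^{-c\delta}).
\]
So the expectation in (\ref{split}) is at most
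\[
\Big(\delta_ke^{-M}\sum_{l\ne k}e^{-A_{lk}}-\eta\bar\alpha\Big)\E\tau+O(\delta e^{-c\delta}).
\]
By (\ref{renewal}), $\sum_le^{-A_{lk}}=O(\bar\alpha)$, and $\delta_ke^{-M}\to0$. The bracket is therefore negative for large $\delta$, and $\Phi_H\le\eta/4$ at good resets.

\emph{Case 2: the reference state is $j\ne k$.} Write $A=A_{kj}$. We have $R\le N_{kj}(A+M)$. So by (\ref{chern}) there is an integer $T=O(\delta)$ with $P_k(R>T)+\E(R-T)^+=O(e^{-\delta})$. By (\ref{split}), $\Phi_H(\xi)\le\E\Lambda$, where
\[
\Lambda=\sum_{n<R}\ind{d_n\ne k}+\Phi_{H-1}(\xi_R)\le R+\delta_k .
\]
Define two exceptional events:
\[
\mathcal B=\{c_n\ne k\text{ for some }2M\le n\le R\},\qquad
\mathcal L=\Big\{\sum_{n=1}^{2M}\max_{l\ne j}|Z_n^{lj}|\ge\tfrac18\min_{l\ne j}A_{lj}\Big\}.
\]
For $n\ge2M$ the estimate $c_n$ uses only new samples, so (\ref{chern}) gives $P_k(\mathcal B)\le TD\rho^M+P_k(R>T)$. Each $Z^{lj}=Z^{kj}-Z^{kl}$ has a finite second moment, so $P_k(\mathcal L)=O(M^2/\delta^2)$. Both probabilities are $o(1/\delta)$. Hence
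\begin{equation}\label{except}
\E[\Lambda;\mathcal B\cup\mathcal L]\le(T+\delta_k)P_k(\mathcal B\cup\mathcal L)+\E(R-T)^+=o(1).
\end{equation}

Suppose first that $\xi$ is a bad reset. Then $R\le N_{kj}(A/2+M)$, so $\E R\le\delta_k/2+O(M)$. Outside $\mathcal B\cup\mathcal L$ we have $R\ge2M$, and the next reset is good. Thus
\[
\E\Lambda\le\delta_k/2+O(M)+\eta/4+o(1)\le\tfrac23\delta_k .
\]

Now let $\xi$ be any configuration with reference state $j$. Let $\hat G_n$ be the CUSUM of $Z^{kj}$ started at $0$ and never reset, so that $\hat G_n\le G^k_n$ for $n<R$. Put $\Xi=\sum_{n\ge0}\ind{\hat G_n<A}$. Since $\hat G_n$ has the law of $\max_{t\le n}S_t^{kj}$,
\[
\E\,\Xi=\E N_{kj}(A)=\delta_k-\eta+o(1).
\]
On $\mathcal L^c$ we have $\hat G_n\le A/8$ for $n\le2M$. We compare $\Lambda$ with $\Xi$ on two disjoint events.

On $\{R\ge2M\}\setminus(\mathcal B\cup\mathcal L)$, suppose that $n<R$ and $\hat G_n\ge A$. Then $n>2M$ and $G_n^k\ge A$, so $d_n=c_n=k$. The next reset is also good. Hence $\Lambda\le\Xi+\eta/4$ on this event.

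The event $\mathcal E=\{R<2M\}\setminus\mathcal L$ belongs to $\F_{2M}$, and on it $\Lambda\le2M+\frac23\delta_k$. On $\mathcal E$, the statistic $\hat G_{2M+t}$ exceeds the CUSUM started from $0$ at time $2M$ by at most $A/8$. So on $\mathcal E$,
\[
\E[\Xi\mid\F_{2M}]\ge\E N_{kj}(7A/8)=\tfrac78\delta_k+O(1).
\]
Thus $\E[\Lambda;\mathcal E]\le\E[\Xi;\mathcal E]$ for large $\delta$.

These two events and $\mathcal B\cup\mathcal L$ cover the sample space. With (\ref{except}) we obtain $\E\Lambda\le\E\,\Xi+\eta/4+o(1)\le\delta_k$. This completes the proof of (\ref{induct}).

\underline{Part (iii):} For the first statement, apply (i) and (ii) with all $\delta_k$ equal to $I^{-1}\log(C/\varepsilon)-x$ and $I^{-1}\log(C/\varepsilon)+x$ respectively, where $x>0$ is arbitrary.

For the second, put $L=\log(1/\varepsilon)$ and $A=L-L^{1/4}$, and choose distinct $j,l\ne k$. Write $N'=N_{kj}(A)$ and $N''=N_{kl}(A)$. A change of measure gives $P_k(\psi=k,\ S_N^{kj}<A)\le e^A\varepsilon$, and likewise for $l$. So $N\ge\max\{N',N''\}$ outside an event of probability at most $\varepsilon+2e^{-L^{1/4}}$. By the Cauchy--Schwarz inequality and (\ref{renewal}),
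\[
\E_kN\ge\E_k\max\{N',N''\}-o(1)=A/I+\tfrac12\E_k|N'-N''|+O(1).
\]
Let $t=\lfloor A/I\rfloor$. The overshoots are tight, and $N'/t$ and $N''/t$ tend to $1$ in probability. Kolmogorov's maximal inequality therefore gives
\[
IN'-A=-(S_t^{kj}-It)+o_P(\sqrt t),\qquad IN''-A=-(S_t^{kl}-It)+o_P(\sqrt t).
\]
Subtracting, $I(N'-N'')=S_t^{jl}+o_P(\sqrt t)$. Under $P_k$ the increments of $S^{jl}$ have mean zero, and they have positive variance because $f_j\ne f_l$. The central limit theorem and Fatou's lemma give $\liminf L^{-1/2}\E_k|N'-N''|>0$, which proves the claim.
\end{proof}

\end{document}
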